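# Linear Convergence of Block Minimization for Linear SVM Without Error Bounds

Claude

*Autonomous unpublished manuscript*

The block minimization method of Yu, Hsieh, Chang, and Lin trains a linear SVM while holding only one block of data in memory. Their main theorem says that the dual iterates converge to an optimal solution and that the objective value converges linearly. The Hessian may be singular, so existing proofs rely on the theory of Luo and Tseng or on Hoffman's error bound. We give a proof of about one page that needs neither. The idea is to compare an iterate with a limit point on the same face of the feasible box, where an eigenvalue inequality for unconstrained quadratics suffices. No assumption is added, and the proof yields an explicit asymptotic rate. We also give a short proof of the companion theorem on the stopping condition of LIBLINEAR.

Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization—*Quadratic programming methods*

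General Terms: Algorithms, Theory

Additional Key Words and Phrases: Coordinate descent, linear convergence, support vector machines

## 1. INTRODUCTION

Dual coordinate descent [Hsieh et al. 2008] is a standard way to train linear SVMs. Yu et al. [2012] adapt it to data larger than memory by loading one block of instances at a time. Every pass over the blocks reads the whole data set from disk, so the number of passes matters. Their Theorem 3.1 shows that the method converges linearly even if each sub-problem is solved only loosely.

The difficulty is that the dual problem need not be strongly convex and may have many solutions. Existing proofs handle this in two ways. The first, taken by Yu et al. [2012], is to invoke the general convergence theorem of Luo and Tseng [1992a], which contains all the work. The second is to bound the distance from an iterate to the solution set by the theorem of Hoffman [1952] (e.g., Wang and Lin [2014], Necoara et al. [2019], and Gladin and Ibodova [2026]). This gives the shortest proofs we know. However, one must still describe the solution set, prove or import Hoffman's theorem, and convert it into a statement on function values.

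We show that these steps are unnecessary. Our proof meets two requirements:

— It covers the whole theorem, including singular Hessians, multiple or degenerate solutions, zero instances, and update orders that change between iterations.

— It is self-contained. Beyond elementary calculus, it uses only the compactness of a box and the diagonalization of a symmetric matrix.

Section 2 describes the algorithm, and Section 3 states the results and the idea behind them. Section 4 compares the proof with earlier ones, and Section 5 concludes. Complete proofs are given in Appendices A and B.

## 2. BLOCK MINIMIZATION FOR THE DUAL PROBLEM

For instances $\boldsymbol{x}_1,\ldots,\boldsymbol{x}_l\in R^n$, labels $y_i\in\{-1,+1\}$, and a parameter $C>0$, the dual SVM problem is

$$\min_{\boldsymbol{\alpha}\in[0,C]^l}\quad f(\boldsymbol{\alpha})=\frac12\boldsymbol{\alpha}^TQ\boldsymbol{\alpha}-\sum_{i=1}^l\alpha_i, \tag{1}$$

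where $Q_{ij}=y_iy_j\boldsymbol{x}_i^T\boldsymbol{x}_j$. The matrix $Q$ is positive semi-definite, so $f$ is convex. We write $f^*$ for the optimal value.

Let $\boldsymbol{e}_i$ be the $i$th unit vector. An *update* of $\alpha_i$ replaces $\boldsymbol{\alpha}$ by $\boldsymbol{\alpha}+d\boldsymbol{e}_i$, where the step $d$ solves

$$\min_d\ f(\boldsymbol{\alpha}+d\boldsymbol{e}_i)\quad\text{subject to}\quad 0\le\alpha_i+d\le C. \tag{2}$$

Algorithm 1 is Algorithm 2 of Yu et al. [2012] with coordinate descent as the inner solver. We omit the disk operations and the auxiliary vector $\boldsymbol{w}=\sum_i\alpha_iy_i\boldsymbol{x}_i$, because they affect only how the updates are computed.

---

**ALGORITHM 1:** Block minimization with coordinate descent on each block

1. Take a partition $B_1,\ldots,B_m$ of $\{1,\ldots,l\}$ and any feasible $\boldsymbol{\alpha}^1$.
2. For $k=1,2,\ldots$ (outer iteration)
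   - Set $\boldsymbol{\alpha}^{k,1}=\boldsymbol{\alpha}^k$.
   - For $j=1,\ldots,m$ (inner iteration), obtain $\boldsymbol{\alpha}^{k,j+1}$ from $\boldsymbol{\alpha}^{k,j}$ by $t_{k,j}$ updates of variables in $B_j$.
   - Set $\boldsymbol{\alpha}^{k+1}=\boldsymbol{\alpha}^{k,m+1}$.

---

## 3. CONVERGENCE OF BLOCK MINIMIZATION

We express the rate by three positive constants:

— $M$ is an upper bound on all $|Q_{ij}|$.

— $\lambda$ is a lower bound on the positive eigenvalues of all principal sub-matrices of $Q$. We can take $\lambda>0$ because there are finitely many such eigenvalues.

— $\sigma=\min_i\sigma_i$, where $\sigma_i=Q_{ii}$ if $Q_{ii}>0$ and $\sigma_i=2/C$ otherwise.

**THEOREM 3.1.** *Suppose that in Algorithm 1,*

1. *every inner iteration updates all variables of its block, and*
2. *there is a $T$ such that $t_{k,j}<T$ for all $k$ and $j$.*

*Then $\{\boldsymbol{\alpha}^{k,j}\}$ converges to an optimal solution $\boldsymbol{\alpha}^*$ of problem (1), and for some $0<\mu<1$ and $k_0$,*

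$$f(\boldsymbol{\alpha}^{k+1})-f(\boldsymbol{\alpha}^*)\le\mu\left(f(\boldsymbol{\alpha}^k)-f(\boldsymbol{\alpha}^*)\right),\quad\forall k\ge k_0. \tag{3}$$

*One can take*

$$\mu=\frac{\kappa}{1+\kappa},\quad\text{where}\quad\kappa=\frac{lmTM^2}{\sigma\lambda}. \tag{4}$$

*Alternatively, one can take $k_0=1$ with a possibly larger $\mu<1$ that depends only on $Q$, $C$, and $mT$.*

Appendix A gives the proof. The statement through Eq. (3) is Theorem 3.1 of Yu et al. [2012], and the last two sentences are by-products of the argument.

### 3.1. Comparing Points on the Same Face

Without constraints, a singular Hessian causes no trouble. If $\nabla f(\boldsymbol{z})=\boldsymbol{0}$, then

$$f(\boldsymbol{z}+\boldsymbol{p})-f(\boldsymbol{z})=\frac12\boldsymbol{p}^TQ\boldsymbol{p}\le\frac{\|Q\boldsymbol{p}\|^2}{2\lambda}=\frac{\|\nabla f(\boldsymbol{z}+\boldsymbol{p})\|^2}{2\lambda}. \tag{5}$$

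Here $\boldsymbol{z}$ can be any minimizer. It need not be the nearest one.

To use Eq. (5) on a box, we sort the iterates by which variables are at $0$, at $C$, or free (strictly between the bounds). Points in one class differ only in the free variables. A free variable had a zero partial derivative just after its last update, so if the steps tend to zero, these derivatives vanish at any limit point $\boldsymbol{z}$ of the class. Eq. (5) then applies in the free variables. Because there are finitely many classes, we never need to show that the iterates settle in one of them.

### 3.2. Using the Stopping Condition of LIBLINEAR

Both conditions of Theorem 3.1 clearly hold if each block is traversed a fixed number of times. Yu et al. [2012] also consider the following rule from LIBLINEAR. An inner iteration consists of *rounds*, each of which updates every variable in $B_j$ once. Just before $\alpha_i$ is updated, the solver records the projected gradient

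$$\nabla_i^Pf(\boldsymbol{\alpha})=\begin{cases}\min(0,\nabla_if(\boldsymbol{\alpha}))&\text{if }\alpha_i=0,\\ \nabla_if(\boldsymbol{\alpha})&\text{if }0<\alpha_i<C,\\ \max(0,\nabla_if(\boldsymbol{\alpha}))&\text{if }\alpha_i=C.\end{cases} \tag{6}$$

The inner iteration stops once the largest and smallest values recorded in a round differ by at most a fixed tolerance $\epsilon>0$.

**THEOREM 3.2.** *Under this rule, every inner iteration terminates, and all but finitely many inner iterations satisfy $t_{k,j}\le2|B_j|$.*

This gives Theorem 3.2 of Yu et al. [2012] and shows that the rule meets the conditions of Theorem 3.1. We prove it in Appendix B.

## 4. RELATED APPROACHES FOR PROVING LINEAR CONVERGENCE

We now describe what earlier proofs require and which of their ideas we use.

### 4.1. Error Bounds and Quadratic Growth

Luo and Tseng [1992a] prove linear convergence of almost cyclic coordinate descent for a class of problems containing (1). Luo and Tseng [1992b; 1993] develop a general analysis based on local error bounds. Wang and Lin [2014] use a global error bound to obtain a rate from the first iteration. Necoara et al. [2019] work with the quadratic growth condition

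$$f(\boldsymbol{\alpha})-f^*\ge\nu\operatorname{dist}(\boldsymbol{\alpha},X^*)^2, \tag{7}$$

where $X^*$ is the solution set and $\nu>0$.

The most economical version we know for problem (1) is that of Gladin and Ibodova [2026, Appendices A and B.2], who treat a fixed cyclic order. A complete proof along this route has five parts:

1. Estimate the decrease of $f$ and the change of the gradient in one pass.
2. Describe $X^*$ by linear equations, using the fact that all solutions have the same gradient.
3. Establish Hoffman's bound on the distance to a polyhedron. Its usual proof needs the Farkas lemma or linear programming duality, and a reduction to linearly independent constraints.
4. Bound the residuals of the equations in part 2 by the objective gap to obtain (7).
5. Compare the iterate with its projection onto $X^*$, and use (7) to eliminate the distance.

Our proof keeps part 1. Parts 2–5 are replaced by Lemma A.1, whose proof takes one subsequence and applies Eq. (5). It does not estimate any distance to $X^*$.

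### 4.2. Gradient Inequalities and Finitely Many Faces

Eq. (5) is the quadratic case of the inequality of Polyak [1963]. Combining such an inequality with sufficient decrease and an approximate optimality condition is a standard scheme; see Luo and Tseng [1993], Attouch et al. [2013], and Karimi et al. [2016]. Appendices A.1 and A.3 follow that scheme.

The reduction to finitely many polyhedral pieces or active sets is also classical in proofs of error bounds [Robinson 1981; Luo and Tseng 1992b]. The closest arguments to ours concern gradient inequalities for quadratics under a sphere constraint. Pan et al. [2019, Proposition 3.1] treat one support at a time, and Chen et al. [2026, Proposition 3.4] use spectral estimates on the faces of a cone.

With an unspecified constant, Lemma A.1 also follows from known error bounds. Our contribution is its direct proof, in which the coordinate updates themselves supply an optimal point that is stationary on the relevant face.

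## 5. DISCUSSION AND CONCLUSIONS

The proof uses the blocks only to ensure that an outer iteration updates every variable within a bounded number of steps. It therefore also covers the random permutation of blocks in Section 5.2 of Yu et al. [2012].

The explicit factor (4) is asymptotic, and the compactness argument gives no estimate of $k_0$. In general this factor cannot hold from the first iteration. Gladin and Ibodova [2026, Theorem 4] give two-variable SVM problems for which $M^2/(\sigma\lambda)$ stays bounded while the contraction factor of the first pass tends to one. Error bounds remain useful for computing global rates and for objectives that are not quadratic.

For the convergence theorem of Yu et al. [2012], however, it is enough that $f$ is a convex quadratic and that the box is compact and has finitely many faces.

## A. PROOF OF THEOREM 3.1

Let $N=mT$. A *sweep* is a sequence of at most $N$ updates that starts from a feasible point and updates every variable. Each outer iteration is a sweep. The *length* $s$ of a sequence of updates is the sum of $|d|$ over its steps. Any two points visited differ by at most $s$ in the 1-norm, so the values of each $\nabla_if$ at these points differ by at most $Ms$.

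### A.1. Two Estimates for a Sweep

Suppose an update moves $\boldsymbol{u}$ to $\boldsymbol{v}=\boldsymbol{u}+d\boldsymbol{e}_i$. The optimality condition of problem (2) is

$$\nabla_if(\boldsymbol{v})(t-v_i)\ge0,\quad\forall t\in[0,C]. \tag{8}$$

Expanding $f$ at $\boldsymbol{v}$ gives

$$f(\boldsymbol{u})-f(\boldsymbol{v})=\nabla_if(\boldsymbol{v})(u_i-v_i)+\frac12Q_{ii}d^2\ge\frac{\sigma}{2}d^2. \tag{9}$$

If $Q_{ii}>0$, the inequality follows from (8) with $t=u_i$. If $Q_{ii}=0$, then $\boldsymbol{x}_i=\boldsymbol{0}$ and $\nabla_if\equiv-1$, so $0\le d\le C$ and the decrease is $d\ge d^2/C$.

Now consider a sweep of length $s$ from $\boldsymbol{a}$ to $\boldsymbol{b}$. Summing (9) and using the Cauchy–Schwarz inequality, we get

$$f(\boldsymbol{a})-f(\boldsymbol{b})\ge\frac{\sigma}{2N}s^2. \tag{10}$$

Let $g_i$ be the value of $\nabla_if$ just after the last update of $\alpha_i$ in the sweep. That update sets $\alpha_i=b_i$. By (8) and the definition of $s$,

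$$g_i(t-b_i)\ge0\quad\text{and}\quad|\nabla_if(\boldsymbol{b})-g_i|\le Ms,\qquad\forall i,\ \forall t\in[0,C]. \tag{11}$$

In particular, $g_i=0$ whenever $0<b_i<C$.

### A.2. The Objective Gap After a Short Sweep

**LEMMA A.1.** *Let $\gamma=lM^2/(2\lambda)$. There is an $\eta>0$ such that the end point $\boldsymbol{b}$ of any sweep of length $s\le\eta$ satisfies*

$$f(\boldsymbol{b})-f^*\le\gamma s^2. \tag{12}$$

PROOF. Otherwise, there is a sequence of sweeps that all violate (12) and have lengths $s_r\to0$. Let $\boldsymbol{b}^r$ be their end points and $\boldsymbol{g}^r$ the vectors in (11).

Each component of $\boldsymbol{b}^r$ is $0$, $C$, or strictly between them, which gives $3^l$ possible patterns. Passing to a subsequence, we may assume that all $\boldsymbol{b}^r$ have the same pattern and, by compactness, that they converge to a feasible point $\boldsymbol{z}$. Let $F=\{i\mid 0<b_i^r<C\}$, which does not depend on $r$. For every $r$, the vector $\boldsymbol{b}^r-\boldsymbol{z}$ is zero outside $F$, and $\boldsymbol{g}^r$ is zero on $F$.

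The second inequality in (11) gives $\boldsymbol{g}^r\to\nabla f(\boldsymbol{z})$. Taking limits in $\boldsymbol{g}_F^r=\boldsymbol{0}$ and in the first inequality, we obtain

$$\nabla_Ff(\boldsymbol{z})=\boldsymbol{0}\qquad\text{and}\qquad\nabla_if(\boldsymbol{z})(t-z_i)\ge0,\quad\forall i,\ \forall t\in[0,C].$$

By convexity, $f(\boldsymbol{\alpha})\ge f(\boldsymbol{z})+\nabla f(\boldsymbol{z})^T(\boldsymbol{\alpha}-\boldsymbol{z})\ge f(\boldsymbol{z})$ for every feasible $\boldsymbol{\alpha}$, so $f(\boldsymbol{z})=f^*$.

Fix any $r$ and let $\boldsymbol{p}=(\boldsymbol{b}^r-\boldsymbol{z})_F$. Expanding $f$ and $\nabla_Ff$ at $\boldsymbol{z}$ gives

$$f(\boldsymbol{b}^r)-f^*=\frac12\boldsymbol{p}^TQ_{FF}\,\boldsymbol{p}\qquad\text{and}\qquad\nabla_Ff(\boldsymbol{b}^r)=Q_{FF}\,\boldsymbol{p},$$

where sums over an empty $F$ are zero. Every eigenvalue $\theta$ of $Q_{FF}$ is zero or at least $\lambda$, so $\theta\le\theta^2/\lambda$. Diagonalizing $Q_{FF}$ and then using (11) with $\boldsymbol{g}^r_F=\boldsymbol{0}$, we get

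$$f(\boldsymbol{b}^r)-f^*\le\frac{\|Q_{FF}\,\boldsymbol{p}\|^2}{2\lambda}=\frac{\|\nabla_Ff(\boldsymbol{b}^r)\|^2}{2\lambda}\le\frac{lM^2s_r^2}{2\lambda}.$$

Thus the $r$th sweep satisfies (12), a contradiction. ∎

### A.3. Convergence of Function Values and Iterates

Let $s_k$ be the length of the $k$th outer iteration and let $\delta_k=f(\boldsymbol{\alpha}^k)-f^*\ge0$. By (10),

$$s_k^2\le\frac{2N}{\sigma}(\delta_k-\delta_{k+1}). \tag{13}$$

The right-hand side telescopes, so $s_k\to0$. Choose $k_0$ such that $s_k\le\eta$ for all $k\ge k_0$. For these $k$, Lemma A.1 and (13) give

$$\delta_{k+1}\le\gamma s_k^2\le\kappa(\delta_k-\delta_{k+1}), \tag{14}$$

because $\kappa=2N\gamma/\sigma$. Hence $\delta_{k+1}\le\mu\delta_k$ with $\mu=\kappa/(1+\kappa)$.

By (13), $s_k\le\sqrt{2N\delta_k/\sigma}$. This bound decays geometrically, so $\sum_ks_k<\infty$. Since $\|\boldsymbol{\alpha}^{k,j}-\boldsymbol{\alpha}^k\|_1\le s_k$ for $j=1,\ldots,m+1$, the sequence $\{\boldsymbol{\alpha}^k\}$ is Cauchy, and $\{\boldsymbol{\alpha}^{k,j}\}$ has the same limit $\boldsymbol{\alpha}^*$. The limit is feasible, and $f(\boldsymbol{\alpha}^*)=f^*$ because $\delta_k\to0$. This proves the convergence and Eqs. (3)–(4).

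For the last assertion, let $D$ be the maximum of $f-f^*$ on the box. Inequality (12) holds for sweeps of every length once $\gamma$ is replaced by $\max(\gamma,D/\eta^2)$, a constant determined by $Q$, $C$, and $N$. With the corresponding $\kappa$, inequality (14) holds for all $k\ge1$. ∎

## B. PROOF OF THEOREM 3.2

Call a round *bad* if it fails the stopping test and is not the first round of its inner iteration. Consider a bad round together with the preceding round, and let $s$ be their total length.

Just after $\alpha_i$ is updated in the earlier round, $\nabla_i^Pf=0$ by (8). Until its next update, $\alpha_i$ is unchanged and $\nabla_if$ moves by at most $Ms$. Each case in (6) is a 1-Lipschitz function of $\nabla_if$, so every value recorded in the bad round lies in $[-Ms,Ms]$. The test fails, so $2Ms>\epsilon$.

The two rounds contain at most $2l$ updates. By (9) and the Cauchy–Schwarz inequality, they decrease $f$ by at least

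$$\frac{\sigma s^2}{4l}>\frac{\sigma\epsilon^2}{16\,lM^2}.$$

Each round belongs to at most two such pairs, and $f$ is non-increasing and bounded below. Therefore the whole run has only finitely many bad rounds. It follows that every inner iteration terminates, and that all but finitely many stop by their second round. ∎
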